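\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}}

\begin{document}

\title[Unbiased designs with multiple drawing]{Response-adaptive designs with multiple drawing:\\ unbiased estimators, a valid test and their cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-treatment designs in which, as in an urn with multiple drawing, up to $C$ units are treated at each of $n$ steps and the units of the same color share one response. Responses are i.i.d.\ over time. We ask how few units need receive the inferior treatment if the plain averages are to remain unbiased given the sample sizes. For Gaussian responses with known nonsingular covariance and $C\geq2$, the optimum among designs with subpolynomial regret is $(2+o(1))\sigma^2\log n/(J\Delta^2)$. Here $\Delta$ is the gap between the means, $\sigma^2$ is the variance of the inferior treatment, and $J$ is an explicit function of $C$ and of the correlation. The optimal design makes the usual test exact and has regret $O(\sqrt n)$ uniformly over bounded gaps. For bounded responses of unknown law, samples of size at most two allow any Bernoulli bandit algorithm to be run with exactly unbiased averages. Finally, for independent Gaussian responses of unit variance, we determine the order of the regret needed for an asymptotically valid test when repeated draws are rare. Without them, regret $O(\sqrt n)$ is attainable if and only if the true levels are allowed to be twice the nominal ones.
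\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Multiple drawing urn; Response-adaptive design; Conditional bias; Hypothesis testing; Lai--Robbins bound; Regret.

\section{Introduction}\label{intro}

A response-adaptive design assigns units to two treatments, or colors, $A$ and $B$, on the basis of the responses seen so far. It should send few units to the inferior treatment, and it should produce data from which the mean responses $m_A$ and $m_B$ can be compared by ordinary methods. Randomly reinforced urns were proposed as a way of doing both, see May and Flournoy \cite{MF}.

Crimaldi, Louis and Minelli \cite{CLM1,CLM2} introduced a version with \emph{multiple drawing}. At step $j$, a sample of at most $C$ units is formed, $X_j$ of color $A$ and $Y_j$ of color $B$. The former share a response $A_j$, the latter share a response $B_j$, and the two responses may be correlated. An example in \cite{CLM2} is a firm that makes several items of two products in each period and surveys the market once per period. The means are estimated by the averages over all treated units,
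\begin{equation}\label{est}
\hm_{A,n}=\frac{\sum_{j\leq n}X_jA_j}{N_{A,n}},\qquad
\hm_{B,n}=\frac{\sum_{j\leq n}Y_jB_j}{N_{B,n}},
\end{equation}
where $N_{A,n}=\sum_{j\leq n}X_j$ and $N_{B,n}=\sum_{j\leq n}Y_j$. In \cite{CLM2} a test of $m_A=m_B$ is built on the asymptotic normality of \eqref{est}, and it is shown that $N_{B,n}$ has order $n^{m_B/m_A}$ when $m_A>m_B$. This is nearly linear if the means are close. The present paper asks for the best possible rate: we keep the sampling scheme and the estimators, and we optimize over all allocation rules.

For single draws much is known. If inference is disregarded, the optimal number of inferior assignments is logarithmic, with the constant of Lai and Robbins \cite{LR}, and the worst-case regret has order $\sqrt n$ \cite{AB}. Adaptive rules, however, bias the averages, both marginally and conditionally on the course of the trial \cite{Nie,Shin,WCL}. One remedy is to change the analysis, by discarding data, reweighting or conditioning \cite{Nie,Hadad,CA}. Another is to use a rule that is \emph{stable}, meaning that its sample sizes are asymptotically deterministic. This gives asymptotic normality at logarithmic regret \cite{LW,KZ}, but a slowly decaying bias remains \cite{WCL}, and stability is incompatible with worst-case regret $O(\sqrt n)$ \cite{PK,CL,Halder}.

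We show that multiple drawing removes this conflict, and we compute the price. Our main result concerns Gaussian responses with known covariance and correlation $\rho\in(-1,1)$. Set $\Delta=m_A-m_B$ and, for $C\geq2$,
\begin{equation}\label{J}
\beta=\frac{\rho^2}{1-\rho^2},\qquad
\lambda=\min\Big\{1,\sqrt{\frac1C+\frac{\beta}{C-1}}\Big\},\qquad
J=\beta+(1-\lambda)^2 .
\end{equation}
Consider the designs with subpolynomial regret for which the bias of \eqref{est}, given the sample size, tends to zero locally uniformly. We prove that, for $\Delta>0$, the optimal rate among them is
\begin{equation}\label{rate}
E[N_{B,n}]\sim\frac{2\sigma_B^2}{J\Delta^2}\,\log n
\end{equation}
(Theorems \ref{lower} and \ref{upper}). The Lai--Robbins rate corresponds to $J=1$. For uncorrelated responses $J=(1-C^{-1/2})^2$, and for $C=1$ no logarithmic rate is possible. The design attaining \eqref{rate} has regret $O(\sqrt n)$ uniformly in $|\Delta|\leq1$, and under it the estimators are \emph{exactly} unbiased and Gaussian given the whole allocation.

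The phenomenon is not tied to Gaussian laws. For arbitrary bounded responses, Theorem \ref{free} turns any algorithm for Bernoulli bandits into a design with samples of size at most two and exactly unbiased estimators. It also gives a Berry--Esseen bound for the test statistic, uniformly over laws with variances bounded below.

One may still hope to do without multiple drawing if only the asymptotic level of the test matters. The results on stability do not exclude this, since the urn is not stable and its test is valid \cite{MF}. Theorem \ref{level} settles the question for independent Gaussian responses of unit variance. If a fraction of order $\eta$ of the draws may be repeated, the least worst-case regret compatible with a valid test has order $\eta^{-1/4}\sqrt n$. If none may be repeated, regret $O(\sqrt n)$ forces the levels to be inflated, and the least possible factor is exactly $2$.

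The mechanism is that the weights $X_j,Y_j$ make \eqref{est} inefficient. Some linear statistics are then uncorrelated with the estimators and yet informative about $\Delta$, and we steer the allocation with these alone. The lower bounds show that this spare information is all that can be used. Separating orthogonal parts of the data for selection and for inference is the idea behind sample splitting and data fission \cite{RY,Leiner}. In our problem the estimator is prescribed and uses every unit, so the separation has to be created by the allocation. Our designs are not urn schemes, they know the horizon, and, unlike \cite{CLM2}, we do not let the law of the responses vary in time. The exact constant for non-Gaussian responses is left open.

Section \ref{model} fixes the model. Section \ref{main} contains the results on the estimators and Section \ref{test} those on the test. Appendix \ref{tech} proves the technical lemmas and Appendix \ref{aux} lists the known results that we use.

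\section{Model specification}\label{model}

Fix an integer $C\geq1$ and a horizon $n$. We assume the following.
\begin{itemize}
\item[(A1)] The vectors $[A_j,B_j]$ are i.i.d., with means $m_A,m_B$, variances $\sigma_A^2,\sigma_B^2$ and covariance $c_{AB}$.
\item[(A2)] The \emph{sample} $(X_j,Y_j)$ is a pair of nonnegative integers with $1\leq X_j+Y_j\leq C$. It is a measurable function of an independent random seed and of the responses observed before step $j$. The response $A_i$ is observed if and only if $X_i>0$, and $B_i$ if and only if $Y_i>0$.
\item[(A3)] $N_{A,n}\geq1$ and $N_{B,n}\geq1$.
\end{itemize}
A \emph{design} is a family of such rules, one for each large $n$, which do not depend on the means. We write $\XX_n=\sigma(X_j,Y_j:j\leq n)$ for the allocation. The \emph{regret} $R_n$ is $\Delta E[N_{B,n}]$ if $\Delta\geq0$ and $|\Delta|E[N_{A,n}]$ otherwise. Following \cite{LR}, a design is \emph{uniformly good} if $R_n=o(n^a)$ for every $a>0$ and every pair of means.

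We standardize the difference of the estimators by the variance it would have under a non-random allocation:
\begin{gather*}
V_n=\sigma_A^2\frac{\sum_jX_j^2}{N_{A,n}^2}+\sigma_B^2\frac{\sum_jY_j^2}{N_{B,n}^2}-2c_{AB}\frac{\sum_jX_jY_j}{N_{A,n}N_{B,n}},\\
\zeta_n=\frac{\hm_{A,n}-\hm_{B,n}-\Delta}{\sqrt{V_n}},\qquad
\zeta_n^0=\frac{\hm_{A,n}-\hm_{B,n}}{\sqrt{V_n}} .
\end{gather*}
For the urn, $\zeta_n$ is asymptotically the statistic of \cite{CLM2}, with the cross term as in \cite[Corollary 4.3]{Yang}. Two cases are considered.

\smallskip
{\sc Gaussian case:} $[A_j,B_j]$ is Gaussian, with a known nonsingular covariance matrix and arbitrary means. We put $\rho=c_{AB}/(\sigma_A\sigma_B)$ and use \eqref{J}, with the convention $\lambda=1$, $J=0$ when $C=1$.

\smallskip
{\sc Bounded case:} $[A_j,B_j]$ has an unknown law on $[0,1]^2$. Any known bounded range reduces to this one by an affine map.

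\smallskip
Our constructions share one form. A \emph{block} is a non-random list of samples, carried out in consecutive steps. Its \emph{totals} are $\sum X_jA_j$ and $\sum Y_jB_j$, summed over these steps. Its \emph{signal} is a specified function, possibly constant, of the responses observed in the block and of fresh independent noise. In a \emph{block design}, each block is chosen as a function of the earlier signals and of an independent variable $U_0$. The $\sigma$-field $\Sg_n$ generated by $U_0$ and all the signals then contains $\XX_n$.

Throughout, $\xi$ is a standard Gaussian variable, $\Phi$ is its distribution function, $\overline\Phi=1-\Phi$ and $\log_+=\max\{\log,0\}$. The letter $K$ denotes constants that may change from line to line and depend neither on $n$ nor on the means.

\section{Main results}\label{main}

The lower bound needs only a vanishing conditional bias:
\begin{equation}\label{U}
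\max_\ell\big|E[\hm_{B,n}\,|\,N_{B,n}=\ell]-m_B\big|\longrightarrow0
\quad\text{uniformly on compact sets of means},
\end{equation}
where $\ell$ ranges over the values of positive probability. Rare values are included. They describe, in particular, the trials in which $B$ is abandoned although it is better, and \eqref{U} asks that the estimate should not systematically confirm this mistake.

\begin{theorem}\label{lower} (Lower bound for the inferior allocation)\\
In the Gaussian case, take a uniformly good design satisfying \eqref{U}. If $\Delta>0$, then $P(N_{B,n}\leq c\log n)\to0$ for every $c>0$ with $cJ\Delta^2<2\sigma_B^2$. Hence
$$
\liminf_n\frac{E[N_{B,n}]}{\log n}\geq\frac{2\sigma_B^2}{J\Delta^2},
$$
where the right side is $+\infty$ for $C=1$.
\end{theorem}

\begin{proof}
Keep $m_A$ fixed and write $P_m$ for the law when the mean of $B$ is $m$. Choose $m'>m_A$ with $cJ(m'-m_B)^2<2\sigma_B^2$. Set $L=c\log n$ and $F=\{N_{B,n}\leq L\}$, and suppose that $P_{m_B}(F)$ stays bounded away from $0$ along a subsequence. The laws $P_m$ are equivalent, with Gaussian likelihood ratios, so $h(m)=-\log P_m(F)$ is finite and smooth. We bound its derivative. (The link between bias and such derivatives is classical, see \cite{CI}.)

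Under $P_m$ the variables
$$
f_j=\frac{B_j-m}{\sigma_B},\qquad g_j=\frac{(A_j-m_A)/\sigma_A-\rho f_j}{\sqrt{1-\rho^2}}
$$
are independent and standard Gaussian. The derivative in $m$ of the log-likelihood of the observed responses is $S/\sigma_B$, where
$$
S=\sum_{j\leq n}\ind_{\{Y_j>0\}}\Big(f_j-\frac{\rho}{\sqrt{1-\rho^2}}\,g_j\ind_{\{X_j>0\}}\Big).
$$
Thus $\sigma_Bh'(m)=-E_m[S\,|\,F]$. Write $S=M+\lambda\sum_jY_jf_j$.

Since $\sum_jY_jf_j=N_{B,n}(\hm_{B,n}-m)/\sigma_B$, condition \eqref{U} gives positive numbers $\epsilon_n\to0$ such that
$$
\Big|E_m\Big[\sum_jY_jf_j\,\Big|\,F\Big]\Big|\leq\sigma_B\epsilon_nL\qquad\text{for all }m\in[m_B,m'].
$$
Given the seed and the past, the $j$th term of $M$ is centered Gaussian with variance
$$
v_j=\ind_{\{Y_j>0\}}\big[(1-\lambda Y_j)^2+\beta\ind_{\{X_j>0\}}\big].
$$
By Lemma \ref{ineq}, $v_j\leq JY_j$, so that $\sum_jv_j\leq JL$ on $F$. For $t>0$ we have $E_m[\exp(-tM-t^2\sum_jv_j/2)]=1$. Restricting this expectation to $F$ and applying Jensen's inequality, we get
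$$
-tE_m[M\,|\,F]\leq h(m)+t^2JL/2 .
$$
Optimizing in $t$ gives $-E_m[M\,|\,F]\leq\sqrt{2JLh(m)}$. Therefore $u=h/L$ satisfies $u'\leq\sqrt{2Ju}/\sigma_B+\epsilon_n$, and so
\begin{equation}\label{ode}
\frac{d}{dm}\sqrt{u+\epsilon_n}\leq\frac{\sqrt{J/2}}{\sigma_B}+\frac{\sqrt{\epsilon_n}}2\qquad\text{on }[m_B,m'].
\end{equation}

Along the subsequence, $u(m_B)\to0$. On $F$ we have $N_{A,n}\geq n-L$, and $A$ is inferior under $P_{m'}$. As the design is uniformly good, $P_{m'}(F)\leq n^{-1+o(1)}$, that is, $\liminf_n u(m')\geq1/c$. Integrating \eqref{ode}, we find $1/c\leq J(m'-m_B)^2/(2\sigma_B^2)$, contrary to the choice of $m'$.
\end{proof}

\begin{theorem}\label{upper} (An optimal design)\\
In the Gaussian case with $C\geq2$, there is a design with the following properties.
\begin{itemize}
\item[(i)] For all means, given $\XX_n$, the vector $[\hm_{A,n},\hm_{B,n}]$ is Gaussian with mean $[m_A,m_B]$, and $\zeta_n$ has law $\NN(0,1)$.
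\item[(ii)] If $\Delta>0$, then $E[N_{B,n}]/\log n\to2\sigma_B^2/(J\Delta^2)$. The symmetric statement holds if $\Delta<0$.
\item[(iii)] $\sup_{|\Delta|\leq1}R_n\leq K\sqrt n$.
\end{itemize}
\end{theorem}

\begin{proof}
Set $k=\lceil(\log n)^{1/4}\rceil$ and take the blocks $\mathsf E_0,\mathsf E_A,\mathsf E_B$ of Lemma \ref{blocks}. Each has a signal of law $\NN(\Delta,1/k)$, independent of its totals. The block $\mathsf E_B$ is economical in color $B$, and $\mathsf E_A$ in color $A$. Whatever blocks are chosen, the signals $D_1,D_2,\dots$ are i.i.d. We may therefore write $k(D_1+\dots+D_i)=W(ik)$, where $W$ is a Brownian motion with drift $\Delta$, defined for all times.

Start with $\mathsf E_0$. After $i$ blocks, put $t=ik$ and proceed as follows.
\begin{itemize}
\item If $|W(t)|\geq\sqrt t\,\big(1+\sqrt{2\log_+(n/t)}\big)$, \emph{commit}: at each remaining step treat one unit, with $A$ if $W(t)>0$ and with $B$ otherwise.
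\item If not, run $\mathsf E_B$ when $W(t)\geq k\sqrt t$, run $\mathsf E_A$ when $W(t)\leq-k\sqrt t$, and run $\mathsf E_0$ otherwise. If the chosen block does not fit in the horizon, treat one unit with $A$ at each of the at most $Kk^2$ remaining steps.
\end{itemize}
Boundaries of this shape come from \cite{Lai,GKL}, and oversampling the apparent leader before committing is an idea of \cite{Jin}.

This is a block design. By Lemma \ref{indep}, given $\Sg_n$, the pairs of totals of the blocks are independent and have the laws that they would have under a non-random allocation. The resulting Gaussian law of the estimators depends only on the allocation. This proves (i), and hence \eqref{U}.

Let $\Delta>0$, the other case being analogous. For every real $z$,
\begin{equation}\label{count}
k\sum_{i\geq1}P\big(W(ik)\leq z\sqrt{ik}\big)=k\sum_{i\geq1}P\big(\Delta\sqrt{ik}\leq z-\xi\big)\leq\frac{E[(z-\xi)_+^2]}{\Delta^2}.
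\end{equation}
Let $e_0,e_A,e_B$ be the expected numbers of blocks of the three types, and put $z_n=1+\sqrt{2\log_+(n\Delta^2)}$. For $t\geq\Delta^{-2}$ the boundary is at most $z_n\sqrt t$. We apply \eqref{count} with $z=z_n$, $z=k$ and $z=-k$, using $(-k-\xi)_+^2\leq|\xi|^3/k$ in the last case, and obtain
\begin{equation}\label{three}
k(e_0+e_A+e_B)\leq k+\frac{z_n^2+2}{\Delta^2},\qquad
ke_0\leq k+\frac{k^2+1}{\Delta^2},\qquad
k^2e_A\leq\frac{K}{\Delta^2}.
\end{equation}
Let $\tau$ be the first positive multiple of $k$ at which $|W|$ reaches the boundary, and let $\widetilde E$ denote expectation under zero drift. By a change of measure and Lemma \ref{boundary}, the probability of committing to $B$ is at most
$$
\widetilde E\big[e^{\Delta W(\tau)-\Delta^2\tau/2};\,\tau<\infty,\,W(\tau)<0\big]\leq\widetilde E\big[e^{-\Delta^2\tau/2}\big]\leq\frac{K}{n\Delta^2}.
$$
Counting the units in each block by Lemma \ref{blocks}, we arrive at
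\begin{equation}\label{NB}
E[N_{B,n}]\leq(1+o(1))\frac{\sigma_B^2}{J}\,ke_B+K\big(ke_0+k^2e_A+k^2+\Delta^{-2}\big),
\end{equation}
with $o(1)$ independent of the means.

For fixed $\Delta$ we have $z_n^2\sim2\log n$ and $k^2=o(\log n)$. So \eqref{three} and \eqref{NB} give the upper bound in (ii). In particular the design is uniformly good, and Theorem \ref{lower} gives the lower bound. They also give, for all $\Delta>0$,
$$
R_n\leq K\Big(\Delta k^2+\frac{1+\log_+(n\Delta^2)}{\Delta}\Big).
$$
This proves (iii) for $n^{-1/2}\leq\Delta\leq1$. For smaller $\Delta$, use $R_n\leq Cn\Delta$.
\end{proof}

\begin{remark}
If $C=1$ and the bias in \eqref{U} is exactly zero, then $M=0$ and $h'=0$ in the proof of Theorem \ref{lower}, for every $L$. The law of $N_{B,n}$ then does not depend on $m_B$ at all. At the other extreme, the same proof with $\lambda=0$ does not use \eqref{U}, and gives the lower bound with $1+\beta$ in place of $J$ for every uniformly good design. Since $J\to1+\beta$ as $C\to\infty$, the relative cost of unbiasedness in inferior assignments disappears for large samples.
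\end{remark}

We turn to responses of unknown law. The next design never mixes colors in a sample, so $c_{AB}$ does not enter $V_n$. Let $\widehat V_n$ and $\widehat\zeta_n$ be obtained from $V_n$ and $\zeta_n$ by replacing $\sigma_A^2$ with $\sum_jX_jA_j^2/N_{A,n}-\hm_{A,n}^2$, and likewise for $B$. We put $\widehat\zeta_n=0$ if $\widehat V_n=0$.

\begin{theorem}\label{free} (Distribution-free designs)\\
In the bounded case, let $C\geq2$ and let $n$ be even. Let $\Pi$ be any algorithm for the two-armed Bernoulli bandit with horizon $n/2$ that pulls each arm at least $k\geq3$ times. There is an allocation rule with samples of size at most $2$ such that, for every law of the responses:
\begin{itemize}
\item[(i)] $R_n$ is $9$ times the regret of $\Pi$ for the success probabilities $(1+m_A)/3$ and $(1+m_B)/3$;
\item[(ii)] $E[\hm_{A,n}\,|\,\XX_n]=m_A$ and $E[\hm_{B,n}\,|\,\XX_n]=m_B$;
\item[(iii)] if $\sigma_A,\sigma_B\geq\sigma_0>0$, then for all $H\in\XX_n$ and all real $x$,
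$$
\big|P(\{\widehat\zeta_n\leq x\}\cap H)-\Phi(x)P(H)\big|\leq K\sqrt{\frac{\log k}{k}},
$$
where $K$ depends only on $\sigma_0$.
\end{itemize}
In particular, one can have $R_n\leq K\sqrt n$ for all laws, together with (ii) and an error $O(n^{-1/4}\sqrt{\log n})$ in (iii).
\end{theorem}

\begin{proof}
When $\Pi$ asks for arm $A$, run the block $(1,0),(2,0)$, with responses $A',A''$ and total $A'+2A''$. Return to $\Pi$ a signal $D\in\{0,1\}$ with
$$
P(D=1\,|\,A',A'')=\frac{1+2A'-A''}{3}\in[0,1].
$$
(Rounding bounded rewards at random is a device from \cite{AG}.) Arm $B$ is treated in the same way. Then $E[D]=(1+m_A)/3$. Each pull uses three units and the gap seen by $\Pi$ is $\Delta/3$, which gives (i).

We have $3\,\mathrm{Cov}(A'+2A'',D)=\mathrm{Cov}(A'+2A'',2A'-A'')=0$. Since $D$ takes only two values, this implies
\begin{equation}\label{meanind}
E[A'+2A''\,|\,D]=3m_A .
\end{equation}
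Now (ii) follows from Lemma \ref{indep}.

Let $k_A,k_B\geq k$ be the numbers of pulls, so that $V_n=\frac59(\sigma_A^2/k_A+\sigma_B^2/k_B)$. Put $v_A(D)=\mathrm{Var}(A'+2A''\,|\,D)$. By \eqref{meanind}, its mean is $5\sigma_A^2$. By Lemma \ref{indep}, given $\Sg_n$, the variable $\hm_{A,n}-\hm_{B,n}-\Delta$ is a sum of independent centered terms, each bounded by $1/(k_A\wedge k_B)$. Its conditional variance is $\widetilde V_n=\frac19(\bar v_A/k_A+\bar v_B/k_B)$, where $\bar v_A$ is the average of $v_A(D)$ over the $A$-blocks, and similarly for $B$.

The successive $A$-blocks can be realized as the first terms of an i.i.d.\ sequence. Set $\epsilon=\sqrt{\log k/k}$. We apply Hoeffding's inequality to the averages of the bounded variables $v_A(D)$, $A'+2A''$ and $(A')^2+2(A'')^2$ over the first $i$ blocks, with deviation $K\sqrt{\log i/i}\leq K\epsilon$, and we sum over $i\geq k$. Doing the same for $B$, we find that, outside an event of probability at most $K/k$,
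\begin{equation}\label{ratios}
|\widetilde V_n/V_n-1|+|\widehat V_n/V_n-1|\leq K\epsilon .
\end{equation}
We may assume that the right side is at most $1/4$, since otherwise (iii) is trivial. On the $\Sg_n$-measurable event $\{\widetilde V_n\geq V_n/2\}$, Lemma \ref{BE} shows that the conditional distribution function of $(\hm_{A,n}-\hm_{B,n}-\Delta)/\widetilde V_n^{1/2}$ is within $K/\sqrt k$ of $\Phi$. By \eqref{ratios} and the bound $\sup_x|\Phi((1+u)x)-\Phi(x)|\leq K|u|$ for $|u|\leq1/2$, replacing $\widetilde V_n$ with $\widehat V_n$ costs at most $K\epsilon$. This proves (iii).

For the last claim, let $\Pi$ pull each arm $\lceil\sqrt n\,\rceil$ times and then run the algorithm of Theorem \ref{moss}.
\end{proof}

\section{Test}\label{test}

Let $q_{1-\theta}=\Phi^{-1}(1-\theta)$. We test $H_0:m_A=m_B$ against $H_1:m_A>m_B$ by rejecting when $\zeta_n^0>q_{1-\theta}$. Under the design of Theorem \ref{upper} the level is exactly $\theta$, also conditionally on the allocation. Under the designs of Theorem \ref{free}, with estimated variances, it is $\theta$ up to the error in (iii).

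\begin{remark}(Power of the test)\\
Under the design of Theorem \ref{upper}, the power is exactly $E[\Phi(\Delta/\sqrt{V_n}-q_{1-\theta})]$. The first block contains a number of units of order $k$ of each color, so $V_n\leq K/k$ and the power tends to $1$ for every $\Delta>0$.
\end{remark}

We now ask how much multiple drawing is needed if only the asymptotic level is to be controlled. Until the end of the next proof, $C\geq2$ and $A_j,B_j$ are \emph{independent Gaussian variables of unit variance}. Let $n_A$ and $n_B$ be the numbers of steps with $X_j>0$ and with $Y_j>0$. A design has \emph{repetition rate at most $\eta$} if, almost surely,
$$
\sum_jX_j^2\leq(1+\eta)n_A\qquad\text{and}\qquad\sum_jY_j^2\leq(1+\eta)n_B .
$$
Every design with single draws has rate $0$. A design has \emph{inflation at most $\kappa$} if, for every fixed common mean $m_A=m_B$ and every $\theta\in(0,1)$,
$$
\limsup_nP(\zeta_n^0>q_{1-\theta})\leq\kappa\theta .
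$$
Let $r(\kappa,\eta)$ be the infimum of $\limsup_nn^{-1/2}\sup_{|\Delta|\leq1}R_n$ over the designs with both properties.

\begin{theorem}\label{level} (Cost of a valid level)\\
In this setting there are absolute constants $c,K>0$ such that, for $\kappa\in[1,2]$ and $\eta\in(0,1]$,
$$
r(\kappa,\eta)\geq c\,\eta^{-(2-\kappa)/4},\qquad r(1,\eta)\leq K\eta^{-1/4},\qquad r(2,0)\leq K .
$$
The last bound is achieved with single draws. Consequently $r(1,\eta)$ has order $\eta^{-1/4}$, and $r(\kappa,0)$ is finite if and only if $\kappa\geq2$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a design with the two properties, and $r>0$ such that $R_n\leq r\sqrt n$ for $|\Delta|\leq1$ and all large $n$. Put $\bar y=\eta^{-1/2}$. We may assume $r<\bar y$, since otherwise the bound holds. Let $P_\delta$ be the law of the seed and the observations when $m_B$ is uniform on $[0,1]$ and $m_A=m_B+\delta/\sqrt n$. Set
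$$
T=\frac{n_An_B}{n(n_A+n_B)},\qquad\widetilde\zeta=\sqrt{nT}\,(\hm_{A,n}-\hm_{B,n}),
$$
and, for $L\geq1$,
$$
\Psi(y)=e^{y\widetilde\zeta-y^2/2}\,\ind_{\{1\leq y\leq\bar y,\ \widetilde\zeta\leq L\}} .
$$
We mix over $\delta$, in the manner of \cite{RS70}, with the measure $d\delta/\delta$. Its scale invariance removes the random factor $\sqrt T$:
\begin{equation}\label{transport}
\int_r^{\bar y^2/r}E_0\big[\Psi(\delta\sqrt T)\big]\frac{d\delta}\delta\leq E_0\Big[\int_0^\infty\Psi(\delta\sqrt T)\frac{d\delta}{\delta}\Big]=\int_1^{\bar y}E_0[\Psi(y)]\frac{dy}y .
\end{equation}

The regret controls the left side. Integrating the bound of Lemma \ref{local}, we see that it is at least $2\log(\bar y/r)-22-1-8-K'/L-o(1)$, with $K'$ independent of $n$ and $L$.

The inflation controls the right side. We have $nTV_n\leq1+\eta$. Hence, by Fatou's lemma in the common mean, $\limsup_nP_0(\widetilde\zeta>u)\leq\kappa\overline\Phi(u/\sqrt{1+\eta})$ for $u\geq0$. For $1\leq y\leq\bar y$ it follows that
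\begin{align*}
\limsup_nE_0[\Psi(y)]&\leq e^{-y^2/2}\Big(1+\kappa\int_0^Lye^{yu}\,\overline\Phi\big(u/\sqrt{1+\eta}\big)du\Big)\\
&\leq e^{-y^2/2}+\kappa e^{\eta y^2/2}\leq e^{-y^2/2}+\kappa(1+\eta y^2).
\end{align*}
Since $\Psi\leq e^{\bar yL}$, the right side of \eqref{transport} is at most $\kappa\log\bar y+2+o(1)$. Letting $n\to\infty$ and then $L\to\infty$, we obtain $2\log r\geq(2-\kappa)\log\bar y-33$, as required. A design of rate $0$ has rate at most $\eta$ for every $\eta>0$, so $r(\kappa,0)=\infty$ for $\kappa<2$.

\smallskip
\emph{Upper bounds: the designs.} For $r(1,\eta)$, let $g=\lceil3/\eta\rceil$. An $A$-group consists of $g$ samples $(1,0)$, with average response $\bar A'$, and one sample $(2,0)$, with response $A''$. Its signal $2\bar A'-A''$ has law $\NN(m_A,1+4/g)$ and is independent of its total. The $B$-groups are analogous. We use $h=\lfloor n/(g+1)\rfloor$ groups, followed by at most $g$ samples $(1,0)$. The repetition rate is at most $3/(g+1)\leq\eta$. For $r(2,0)$, a group is one single draw and $h=n$. We call these the first and the second case.

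Let $\widetilde A_l,\widetilde B_l$ be the totals of the successive groups, scaled to unit variance. We begin by running the groups in pairs. The process $W(i/h)=\sum_{l\leq i}(\widetilde A_l-\widetilde B_l)/\sqrt{2h}$ is a Brownian motion seen on a grid, with drift $\mu\asymp\sqrt n\,\Delta$. In the first case, the normalized sums of the differences of the signals form an independent Brownian motion $W'$ with drift $\mu'\asymp\sqrt\eta\,\mu$, and we set $a=\eta^{1/4}/3$. In the second case, set $W'=W$, $\mu'=\mu$ and $a=1/3$. For large $n$ the implied constants are absolute.

Let $\tau=i/h$ be the first grid time with $|W'(\tau)|\geq a$ or $\tau\geq a^2$. For large $n$, $i\leq h/4$. Let $\ell$ be the least integer with $I=\ell(h-\ell)/h\geq i$, so that $i\leq\ell\leq2i$ and $I\leq i+1$. We complete the trial so that color $A$ has $h-\ell$ groups in all if $W(\tau)>0$, and $\ell$ groups otherwise.

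\smallskip
\emph{Level.} Let $\Delta=0$. For non-random $i$ and a non-random choice of the favored color, the statistic $\zeta_n^0$ computed from the $h$ groups is standard Gaussian. It is independent of the signals, and its covariance with each $\widetilde A_l-\widetilde B_l$, $l\leq i$, is $I^{-1/2}$, whichever color is favored (compare \cite{RS74}). So, given these differences and the signals, it has law
$$
\NN\big(\gamma\,W(\tau)/\sqrt\tau,\ 1-\gamma^2\big),\qquad\gamma=\sqrt{i/(2I)} .
$$
The same holds for the actual design, because its choices are determined by the conditioning variables.

Realize $W,W'$ as Brownian motions that do not depend on $n$. Then $\tau$ converges almost surely to the corresponding continuous stopping time $\tau_\infty>0$. Hence $\gamma^2\to1/2$, and the at most $g$ extra steps are negligible. Thus $\zeta_n^0$ converges in law to $(U+\xi)/\sqrt2$, where $U=W(\tau_\infty)/\sqrt{\tau_\infty}$ is independent of $\xi$.

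In the first case $U$ is standard Gaussian, and the inflation is $1$. In the second case, for $v>0$ and $t=a^2\min\{1,v^{-2}\}$, the event $\{U>v\}$ implies $\max_{s\leq t}W(s)\geq v\sqrt t$. By reflection, $P(U>v)\leq2\overline\Phi(v)$, and this is trivial for $v\leq0$. Conditioning on $\xi$, we see that the inflation is at most $2$.

\smallskip
\emph{Regret.} Let $0<\Delta\leq1$, negative values being analogous. Then
$$
n^{-1/2}R_n\leq K\mu\big(E[\tau]+P(W(\tau)\leq0)\big)+o(1).
$$
The expected largest increment of $W'$ on the grid tends to $0$ uniformly in $\Delta$. Wald's identity therefore gives $\mu'E[\tau]\leq a+o(1)$.

Let $\widetilde P$ be the law under which the drift of $W$ is removed. As in the proof of Theorem \ref{upper},
$$
P(W(\tau)\leq0)\leq\widetilde E\big[e^{-\mu^2\tau/2}\big]\leq\mu^{-2}\widetilde E[1/\tau].
$$
Under $\widetilde P$ the drift of $W'$ is $\mu'$ or $0$. So $\widetilde P(\tau\leq t)\leq2e^{-a^2/(8t)}$ for $t<\min\{a^2,a/(2\mu')\}$, and $\widetilde E[1/\tau]\leq17/a^2+2\mu'/a$. Since $\mu'\leq K\mu$, we get $\mu P(W(\tau)\leq0)\leq K/a$ for $\mu\geq1/a$, and this is trivial for $\mu<1/a$. Altogether $n^{-1/2}R_n\leq K(a\mu/\mu'+1/a)+o(1)$. This has order $\eta^{-1/4}$ in the first case and order $1$ in the second.
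\end{proof}

\noindent\textbf{Example}\\
In the Gaussian case, $1/J$ is the ratio between \eqref{rate} and the Lai--Robbins rate for single draws. For $\rho=0$ it equals $6+4\sqrt2$ when $C=2$, and $4$ when $C=4$. For $C=5$ and $\rho=-4/11$, the values in the simulation of \cite{CLM2} under the null hypothesis, it is about $2.41$. For $C=2$ and $\rho^2>1/2$ we have $J=\beta>1$. A design with an exact test then makes asymptotically fewer inferior assignments than any uniformly good design with single draws, however biased.

\appendix

\section{Technical results}\label{tech}

\begin{lemma}\label{ineq}
For every sample $(x,y)$ with $y\geq1$ we have $(1-\lambda y)^2+\beta\ind_{\{x>0\}}\leq Jy$. If $C\geq2$, equality holds for $(1,1)$, and also for $(0,C)$ when $\lambda<1$.
\end{lemma}

\begin{proof}
For $C=1$ both sides vanish. For $C\geq2$,
$$
Jy-(1-\lambda y)^2=\beta y+(y-1)(1-\lambda^2y).
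$$
This equals $\beta$ for $y=1$. For $2\leq y\leq C$ it is nonnegative because $\lambda^2\leq1/y+\beta/(y-1)$, and it vanishes if $y=C$ and $\lambda<1$. If $x>0$, we must subtract $\beta$, which leaves $(y-1)(1+\beta-\lambda^2y)$. This is nonnegative, since then $y\leq C-1$ and $\lambda^2(C-1)\leq1+\beta$.
\end{proof}

\begin{lemma}\label{indep}
In a block design, the pairs of totals of the blocks are conditionally independent given $\Sg_n$. Each has the law that it has, given its own signal, when that block is run alone.
\end{lemma}

\begin{proof}
Condition on $U_0$, and add empty blocks so that there are $n$ of them. For a block $\mathsf E$ run alone, let $\mu_{\mathsf E}(ds)\,\nu_{\mathsf E}(s,dt)$ be the joint law of its signal $s$ and its pair of totals $t$. By (A1), the joint law of all signals and totals is $\prod_i\mu_{\mathsf E_i}(ds_i)\,\nu_{\mathsf E_i}(s_i,dt_i)$, where $\mathsf E_i$ depends only on $s_1,\dots,s_{i-1}$. Given all the $s_i$, the law of the totals is thus $\prod_i\nu_{\mathsf E_i}(s_i,dt_i)$.
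\end{proof}

\begin{lemma}\label{blocks}
In the Gaussian case with $C\geq2$, for every large $k$ there are blocks $\mathsf E_0,\mathsf E_A,\mathsf E_B$, each with a signal of law $\NN(\Delta,1/k)$ independent of its totals, such that:
\begin{itemize}
\item $\mathsf E_0$ has between $k/K$ and $Kk$ units of each color;
\item $\mathsf E_B$ has at most $Kk^2$ units, of which $(1+o(1))k\sigma_B^2/J$ have color $B$;
\item the same holds for $\mathsf E_A$ with the colors exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to find linear signals with mean $\Delta$ and variance at most $1/k$ that are uncorrelated with both totals. Adding independent Gaussian noise then makes the variance exactly $1/k$.

The samples $(1,0),(2,0),(0,1),(0,2)$ give the signal $(2A'-A'')-(2B'-B'')$, of variance $5(\sigma_A^2+\sigma_B^2)$. For $\mathsf E_0$, repeat them $\lceil5k(\sigma_A^2+\sigma_B^2)\rceil$ times and average.

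For $\mathsf E_B$, note that $J>0$ and $\lambda>1/C$, and set $x=(1-\lambda)/(C(\lambda C-1))$. For a large integer $s$, take $s$ samples $(1,1)$, then $l=\lfloor xs\rfloor$ samples $(0,C)$, and $s^2$ samples of each of the types $(1,0)$ and $(2,0)$. Let $\bar A',\bar A''$ be the average responses over the last two types. Put
$$
\lambda_s=\frac{s+lC}{s+lC^2},\qquad\text{so that}\quad s(1-\lambda_s)+lC(1-\lambda_sC)=0\quad\text{and}\quad\lambda_s\to\lambda .
$$
With $a_j=A_j/\sigma_A$ and $b_j=B_j/\sigma_B$, define
$$
G=\sum_{\text{samples }(1,1)}\Big(\frac{b_j-\rho a_j}{1-\rho^2}-\lambda_sb_j\Big)+\sum_{\text{samples }(0,C)}(1-\lambda_sC)\,b_j .
$$
The variable $(b_j-\rho a_j)/(1-\rho^2)$ has variance $1+\beta$, covariance $1$ with $b_j$ and covariance $0$ with $a_j$. Hence
$$
I=\mathrm{Var}(G)=s\big(\beta+(1-\lambda_s)^2\big)+l(1-\lambda_sC)^2,
$$
and, by the choice of $\lambda_s$,
\begin{gather*}
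\mathrm{Cov}\Big(G,\sum Y_jb_j\Big)=0,\qquad\mathrm{Cov}\Big(G,\sum X_ja_j\Big)=-\lambda_s\rho s,\\
E[G]=I\,\frac{m_B}{\sigma_B}-\rho s(1+\beta)\frac{m_A}{\sigma_A}.
\end{gather*}
The equality cases of Lemma \ref{ineq} give $I\sim J(s+lC)$ as $s\to\infty$ (if $\lambda=1$, then $l=0$). In particular, $\omega=\rho s\sigma_B/(I\sigma_A)$ is bounded. Let $p,q$ solve $p+q=1-(1+\beta)\omega$ and $p+2q=-\lambda_s\omega$, and set
$$
D=p\bar A'+q\bar A''-\sigma_BG/I .
$$
The first equation gives $E[D]=\Delta$. The second makes $D$ uncorrelated with the total of color $A$. It is also uncorrelated with the total of color $B$, because $G$ is. Finally,
$$
\mathrm{Var}(D)=\frac{\sigma_B^2}{I}+O(s^{-2})\sim\frac{\sigma_B^2}{J(s+lC)},
$$
and $s+lC\sim(1+xC)s$ is the number of units of color $B$. So we can choose $s$ with $\mathrm{Var}(D)\leq1/k$ and $s+lC\sim k\sigma_B^2/J$. The block $\mathsf E_A$ is obtained by exchanging the colors and changing the sign of the signal.
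\end{proof}

\begin{lemma}\label{boundary}
For a standard Brownian motion $W$ and all $t>0$,
$$
P\Big(|W(s)|\geq\sqrt s\,\big(1+\sqrt{2\log_+(n/s)}\big)\text{ for some }s\in(0,t]\Big)\leq Kt/n .
$$
\end{lemma}

\begin{proof}
We may assume $t\leq n/e$. For $i\geq1$ put $s_i=ne^{-\sqrt i}$ and $z_i=1+\sqrt2\,i^{1/4}$. Then $s_{i+1}/s_i\geq1-1/(2\sqrt i)$. A crossing in $(s_{i+1},s_i]$ implies $\max_{s\leq s_i}|W(s)|\geq z_i\sqrt{s_{i+1}}$, which has probability at most
$$
2\exp\Big(-\frac{z_i^2}2+\frac{z_i^2}{4\sqrt i}\Big)\leq6\,\frac{s_i}n\,e^{-i^{1/4}} .
$$
The intervals that meet $(0,t]$ have $s_i\leq2t$, and $\sum_ie^{-i^{1/4}}<\infty$.
\end{proof}

\begin{lemma}\label{local}
With the assumptions and notation of the lower bound in Theorem \ref{level}, uniformly for $\delta$ in a compact subset of $(0,\infty)$,
$$
E_0\big[\Psi(\delta\sqrt T)\big]\geq1-11\sqrt{r/\delta}-\eta r\delta-4\sqrt{\eta r\delta}-\frac{\delta+3\delta^2}{L}-o(1).
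$$
\end{lemma}

\begin{proof}
Let $\bar A,\bar B$ be the unweighted averages of the observed responses. Set $p=n_A/(n_A+n_B)$, $\bar m=p\bar A+(1-p)\bar B$ and
$$
\zeta^*=\sqrt{nT}(\bar A-\bar B),\qquad\Lambda_\delta=\exp\big(\delta\sqrt T\zeta^*-\delta^2T/2\big),\qquad y=\delta\sqrt T .
$$
We have $T=pn_B/n=(1-p)n_A/n$. Since $n_A+n_B\geq n$, also $p\leq n_A/n$ and $1-p\leq n_B/n$. The regret bound reads
\begin{equation}\label{reg}
E_\delta[n_B/n]\leq r/\delta,\qquad E_{-\delta}[n_A/n]\leq r/\delta .
\end{equation}

\emph{The likelihood ratio.} Up to a factor free of the means, the likelihood is
$$
\exp\Big(-\frac12(\zeta^*-\delta\sqrt T)^2-\frac{n_A+n_B}2\big(\bar m-m_B-p\delta/\sqrt n\big)^2\Big).
$$
We integrate over $m_B\in[0,1]$. On $G=\{n^{-1/4}\leq\bar m\leq1-n^{-1/4}\}$ this gives $dP_\delta/dP_0=(1+o(1))\Lambda_\delta$, uniformly. Moreover $P_\delta(G)\to1$, because $\bar m-m_B=O(n^{-1/2})$ in $L^2$. So the measure $Q_\delta=\ind_G\Lambda_\delta P_0$ is within $o(1)$ of $P_\delta$ in total variation, uniformly for $\delta$ in bounded subsets of $\mathbb R$. With $\mathcal E=y(\zeta^*-\widetilde\zeta)$ we have $e^{y\widetilde\zeta-y^2/2}\geq\Lambda_\delta e^{-|\mathcal E|}$, whence
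$$
E_0[\Psi(y)]\geq1-P_\delta(y<1)-P_\delta(y>\bar y)-E_\delta|\mathcal E|-P_\delta(y\geq1,\widetilde\zeta>L)-o(1).
$$
We bound the four terms in turn.

\emph{First term.} Let $\Lambda=\Lambda_\delta\wedge\Lambda_{-\delta}$. By \eqref{reg},
$$
E_0[\Lambda;G]\leq\int(1-p)\,dQ_\delta+\int p\,dQ_{-\delta}\leq2r/\delta+o(1).
$$
Since $\Lambda_\delta^2/\Lambda_{-\delta}=e^{4y^2}\Lambda_{3\delta}$, we have $\Lambda_\delta^2/\Lambda\leq\Lambda_\delta+e^4\Lambda_{3\delta}$ on $\{y<1\}$. The Cauchy--Schwarz inequality gives $Q_\delta(y<1)^2\leq2(1+e^4)r/\delta+o(1)$. So $P_\delta(y<1)\leq11\sqrt{r/\delta}+o(1)$.

\emph{Second term.} By \eqref{reg}, $P_\delta(y>\bar y)\leq\eta\delta^2E_\delta[T]\leq\eta r\delta$.

\emph{Third term.} The repetition rate gives $\sum_j(Y_j-1)_+^2\leq\eta n_B$ and $n_B\leq N_{B,n}\leq(1+\eta)n_B$. With $f_j=B_j-m_B$,
$$
n_B|\hm_{B,n}-\bar B|\leq\Big|\sum_j(Y_j-1)_+f_j\Big|+\eta\Big|\sum_j\ind_{\{Y_j>0\}}f_j\Big| .
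$$
Both sums are martingales, so the left side has $L^2$ norm at most $2\sqrt{\eta E_\delta[n_B]}$. Likewise $n_A|\hm_{A,n}-\bar A|$ has $L^2$ norm at most $2\sqrt{\eta n}$. Now
$$
|\mathcal E|\leq\frac\delta{\sqrt n}\Big((1-p)\,n_A|\hm_{A,n}-\bar A|+n_B|\hm_{B,n}-\bar B|\Big),
$$
and $E_\delta[(1-p)^2]\leq r/\delta$. By the Cauchy--Schwarz inequality and \eqref{reg}, $E_\delta|\mathcal E|\leq4\sqrt{\eta r\delta}$.

\emph{Fourth term.} On $\{y\geq1\}$ we have $N_{A,n}\wedge N_{B,n}\geq nT\geq n/\delta^2$. As $T\leq1$, on this event
$$
|\widetilde\zeta|\leq\delta+\frac{\delta^2}{\sqrt n}\Big(\Big|\sum_jX_j(A_j-m_A)\Big|+\Big|\sum_jY_jf_j\Big|\Big).
$$
Each sum has second moment at most $2n$, so the right side has mean at most $\delta+3\delta^2$. Markov's inequality completes the proof.
\end{proof}

\section{Some auxiliary results}\label{aux}

\begin{lemma}\label{BE} (Hoeffding and Berry--Esseen inequalities)\\
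Let $S$ be a sum of $i$ independent centered random variables, each bounded by $b$ in absolute value, and let $v=\mathrm{Var}(S)$. Then $P(|S|\geq x)\leq2e^{-x^2/(2ib^2)}$ for $x>0$. If $v>0$, then $\sup_x|P(S\leq x\sqrt v)-\Phi(x)|\leq b/\sqrt v$.
\end{lemma}

\begin{theorem}\label{moss} (Audibert and Bubeck \cite{AB})\\
For each horizon $h\geq2$ there is an algorithm for the two-armed bandit whose regret is at most $49\sqrt{2h}$ for all reward distributions on $[0,1]$.
\end{theorem}

\end{document}
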